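# Linearity and Isometry Are Incompatible for Inner-Product Representations of Bi-Lipschitz Time Warpings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical models for time warping usually begin by mapping the warpings into a function space. The square-root map is isometric under composition, but its image lies on a sphere. The centered log-ratio (CLR) map used by Ma and Wu (2024) has a linear image, but it is not isometric. We show that on their warping space, the group of increasing bi-Lipschitz bijections of $[0,1]$, no inner-product representation avoids this trade-off. Every map of this group into a uniformly convex Banach space or a CAT(0) space that is isometric, even up to a constant factor, has a bounded image. With exact isometry in a Hilbert space, the image lies on a sphere. No continuity or measurability is assumed. For isometric maps into $\mathbb L^p$, $2\le p<\infty$, we give a diameter bound with the optimal order in $p$. We also determine the least distortion of the CLR map over all inner products. Under warpings with slopes in $[1/L,L]$ it is exactly $\sqrt L$, and the usual $\mathbb L^2$ inner product attains it. Finally, we exhibit a smaller group of warpings that has an isometric representation with an unbounded convex image.

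**Keywords:** function registration · time warping · centered log-ratio · isometry · uniform convexity

## 1 Introduction

Function registration divides the variation in functional data into an amplitude part and a phase part, and describes the phase by a time warping. We work with the warping space of Ma, Zhou and Wu (2024) and Ma and Wu (2024):

$$
\Gamma_1=\{\gamma:[0,1]\to[0,1]\ \text{absolutely continuous}\mid \gamma(0)=0,\ \gamma(1)=1,\ 0<m_\gamma<\dot\gamma<M_\gamma<\infty\ \text{a.e.}\}. \tag{1}
$$

This is the group of increasing bi-Lipschitz bijections of $[0,1]$. To average warpings or put a prior on them, one chooses a representation $\Phi$ of $\Gamma_1$ in an inner-product space. Two properties are desirable. *Linearity* means that $\Phi$ is a bijection onto a linear space, so that linear combinations are again warpings. *Isometry* means that distances do not depend on the reference clock:

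$$
\|\Phi(\gamma_1\circ\gamma)-\Phi(\gamma_2\circ\gamma)\|=\|\Phi(\gamma_1)-\Phi(\gamma_2)\|\qquad\text{for all }\gamma,\gamma_1,\gamma_2. \tag{2}
$$

The square-root map $\gamma\mapsto\sqrt{\dot\gamma}$ of the Fisher-Rao framework satisfies (2) (Srivastava et al., 2011). Its image is part of a sphere, so Gaussian models are placed on a tangent space (Lu et al., 2017) and can produce invalid warpings (Happ et al., 2019). The centered log-ratio (CLR) map (Egozcue et al., 2006) is linear, and it underlies the registration methods of Ma and Wu (2024) and Wu (2026). Ma and Wu observe that it violates (2), and prove a substitute property for its mean.

This leaves three questions:

1. Does some other representation have both properties?
2. Does it help to ask for (2) only approximately, or to use an $\mathbb L^p$ space or a nonpositively curved space?
3. If the CLR map is kept, can a better inner product reduce its distortion?

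We answer these questions negatively on $\Gamma_1$, for $1<p<\infty$ in the second. Firstly, every isometric representation in a Hilbert space has its image on a sphere. Secondly, a much weaker condition than (2) already forces a bounded image in every uniformly convex Banach space and every CAT(0) space. Thirdly, the inner product used by Ma and Wu has the least possible worst-case distortion under every bound on the slopes.

Section 2 states the main result and extends it, under an extra condition, to piecewise linear warpings. Section 3 examines the sharpness of the assumptions, solves the inner-product problem, and compares the results with earlier work. Section 4 lists open questions. The proofs are in the appendices.

## 2 Isometric representations

### 2.1 Time warping and its representations

We write $\gamma_1\gamma_2$ for $\gamma_1\circ\gamma_2$ and $\gamma_{id}$ for the identity. The letter $C$ denotes absolute constants, which may change between occurrences. The CLR map is

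$$
\psi_B(\gamma)=\log\dot\gamma-\int_0^1\log\dot\gamma .
$$

With derivatives read almost everywhere, as in (1), it is a bijection from $\Gamma_1$ onto the space $H(0,1)$ of essentially bounded functions with integral zero.

Let $2\le p<\infty$. We call a metric or pseudometric space $(X,d)$ **$p$-convex** if any $x,y\in X$ have a "midpoint" $\bar x\in X$ such that

$$
d(z,\bar x)^p+2^{-p}d(x,y)^p\le \tfrac12 d(z,x)^p+\tfrac12 d(z,y)^p\qquad\text{for all }z\in X. \tag{3}
$$

Completeness is not required. Inner-product spaces and CAT(0) spaces are $2$-convex (Bridson and Haefliger, 1999). The space $\mathbb L^p$ is $p$-convex by Clarkson's inequality.

For a map $\Phi$ from a subgroup $\Gamma\subset\Gamma_1$ into $X$, we relax (2) as follows.

**Assumption 1.** There is a nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ such that, for all $\gamma,\gamma_1,\gamma_2\in\Gamma$,

$$
d\big(\Phi(\gamma_1\gamma),\Phi(\gamma_2\gamma)\big)\le\rho\big(d(\Phi(\gamma_1),\Phi(\gamma_2))\big).
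$$

We call $\Phi$ **$K$-isometric**, where $K\ge1$, if this holds with $\rho(r)=Kr$. The case $K=1$ is (2), as one sees by also using $\gamma^{-1}$. To fix a unit of length, put

$$
B=\{\gamma\in\Gamma_1:\tfrac12\le\dot\gamma\le2\},\qquad 
\delta(\Phi)=\sup_{\gamma\in B\cap\Gamma}d\big(\Phi(\gamma),\Phi(\gamma_{id})\big).
$$

### 2.2 Mathematical theory on isometric representations

We need two facts about $p$-convex spaces, both proved in Appendix A. The first says that if many sets of isometries can be applied together at bounded cost, then one of them nearly fixes a nearby point.

**Lemma 1.** *Let a group act by isometries on a $p$-convex space $Y$, and let $S_1,\dots,S_n$ be subsets containing the identity. Let $y\in Y$ and $r>\sup_{u\in S_1\cdots S_n}d(uy,y)$. Then there are an index $k$ and a point $y'$ with*

$$
d(y,y')\le r,\qquad \sup_{u\in S_k}d(uy',y')\le 2n^{-1/p}r .
$$

The second is a version of Kalton's (2007) interlacing argument that needs no linear structure. For positive integers $b_1<\dots<b_{2k}$, the *box* $Q(\mathbf b)$ is the set of integer tuples $\mathbf n=(n_1,\dots,n_k)$ with $b_{2i-1}\le n_i\le b_{2i}$ for all $i$.

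**Lemma 2.** *Let $F$ map the increasing $k$-tuples of positive integers into a $p$-convex space. Suppose the image of every box has diameter at most $M$, where $M>0$. Then there are tuples $\mathbf n,\mathbf n'$ with $n_k<n'_1$ and $d(F(\mathbf n),F(\mathbf n'))\le3M$.*

A *length function* on a group is a function $\ell$ with values in $[0,\infty)$ such that $\ell(\mathrm{id})=0$, $\ell(f^{-1})=\ell(f)$ and $\ell(fg)\le\ell(f)+\ell(g)$. The next lemma, proved in Appendix B, is the reason that $\Phi$ needs no regularity.

**Lemma 3.** *Every length function on $\Gamma_1$ is bounded on $B$.*

We can now state the main result. Its proof is in Appendix C.

**Proposition 1.** *Let $X$ be $p$-convex and let $\Phi:\Gamma_1\to X$ be any map satisfying Assumption 1. Then $\Phi(\Gamma_1)$ is bounded. If $\Phi$ is $K$-isometric, then*

$$
\operatorname{diam}\Phi(\Gamma_1)\le C\,p\,K^3\,\delta(\Phi). \tag{4}
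$$

The idea is that mild warpings on $n$ disjoint intervals combine into one mild warping. By Lemma 1, the warpings on one of these intervals become cheaper by a factor of order $n^{-1/p}$, whereas moving a warping into that interval takes only $O(\log n)$ mild steps. With $\log n$ of order $p$, repeating the move gives a convergent geometric series. We arrange all of this inside an amenable subgroup, where averaging turns approximate isometry into exact isometry. Lemma 2 then handles the two endpoints of $[0,1]$.

The following consequences are derived in Appendix D.

**Corollary 1.**

1. *Every map from $\Gamma_1$ into a uniformly convex Banach space that satisfies Assumption 1 is bounded. In particular, no linear representation of $\Gamma_1$ in an inner-product space satisfies Assumption 1.*
2. *If $\Phi$ maps $\Gamma_1$ into a Hilbert space and satisfies (2), then $\Phi(\Gamma_1)$ lies on a sphere. If the space is separable, every nonconstant Gaussian random element lies outside $\Phi(\Gamma_1)$ almost surely.*
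3. *No right-invariant metric on $\Gamma_1$ is $p$-convex, and no unbounded one embeds coarsely into a $p$-convex space.*
4. *Every isometric action of $\Gamma_1$ on a uniformly convex Banach space or a complete CAT(0) space has a fixed point.*

**Remark 1:** Part 2 concerns Gaussian models in the coordinates in which distances are measured. One can still define a Gaussian prior in CLR coordinates and report Fisher-Rao distances. The corollary shows that a single representation of $\Gamma_1$ cannot serve both purposes.

### 2.3 Extension to piecewise linear warpings

Computations often use the subgroup $\Gamma_{PL}$ of warpings with finitely many linear pieces. It has two flat directions, since $\gamma\mapsto(\log\dot\gamma(0),\log\dot\gamma(1))$ satisfies (2). When $\delta(\Phi)$ is finite, these are the only source of unboundedness. The proof is in Appendix E.

**Proposition 2.** *Let $X$ be $p$-convex, and let $\Phi:\Gamma_{PL}\to X$ be $K$-isometric with $\delta(\Phi)<\infty$. Then, for every $\gamma\in\Gamma_{PL}$,*

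$$
d\big(\Phi(\gamma),\Phi(\gamma_{id})\big)\le C\,\delta(\Phi)\Big(pK^3+K|\log\dot\gamma(0)|+K|\log\dot\gamma(1)|\Big).
$$

*If in addition $X$ is a Hilbert space, $K=1$ and $\Phi$ is one-to-one, then $\Phi(\Gamma_{PL})$ is not convex.*

## 3 Effects of the assumptions

### 3.1 Effect of $p$

**Example 1 (the order $p$ is optimal):** Let $\Phi_p(\gamma)=\dot\gamma^{1/p}\in\mathbb L^p$ be the $p$-root transform (Bauer et al., 2023). A change of variables gives (2), and $\delta(\Phi_p)\le2^{1/p}-1\le1/p$. Let $\gamma_\varepsilon$ have slope $\varepsilon$ on $[0,1-\varepsilon]$ and be affine on $[1-\varepsilon,1]$. Then

$$
\|\Phi_p(\gamma_\varepsilon)-1\|_p\ge(1-\varepsilon^{1/p})(1-\varepsilon)^{1/p}\longrightarrow1\qquad(\varepsilon\to0). \tag{5}
$$

Hence $\operatorname{diam}\Phi_p(\Gamma_1)\ge p\,\delta(\Phi_p)$, which matches (4). Since $p(\Phi_p(\gamma)-1)\to\log\dot\gamma$, this family joins the square-root map to the CLR map, up to centering. It is extremal within a constant factor for every $p\ge2$.

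**Example 2 (uniform convexity is needed):** Modulo constants,

$$
\psi_B(\gamma_1\gamma)-\psi_B(\gamma_2\gamma)=\big(\psi_B(\gamma_1)-\psi_B(\gamma_2)\big)\circ\gamma. \tag{6}
$$

So the CLR map is both linear and isometric for the norm $\operatorname{ess\,sup}h-\operatorname{ess\,inf}h$ on $H(0,1)$.

Reflexivity and strict convexity together do not force boundedness either. For fixed $\gamma$ we have $\|\Phi_p(\gamma)-1\|_p=O(1/p)$. Thus $\gamma\mapsto(\Phi_p(\gamma)-1)_{p=2,3,\dots}$ maps $\Gamma_1$ into the $\ell^2$-sum of the spaces $\mathbb L^p$, which is reflexive and strictly convex. This map satisfies (2) and is unbounded by (5).

### 3.2 Effect of the inner product

We next keep the CLR map and vary the inner product on $H(0,1)$. For a norm $\|\cdot\|_*$ and $L>1$, define the distortion

$$
K_*(L)=\sup_{1/L\le\dot\gamma\le L}\ \ \sup_{\gamma_1\ne\gamma_2}\frac{\|\psi_B(\gamma_1\gamma)-\psi_B(\gamma_2\gamma)\|_*}{\|\psi_B(\gamma_1)-\psi_B(\gamma_2)\|_*}.
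$$

**Proposition 3.** *For every inner product defined on all of $H(0,1)$ and every $L>1$, we have $K_*(L)\ge\sqrt L$. The $\mathbb L^2$ inner product gives equality for every $L$.*

The proof is in Appendix F. The inner product is not assumed to be continuous in any topology. In particular, neither a weight function nor a kernel can lower the worst-case distortion in Ma and Wu's framework.

### 3.3 Effect of the warping space

The next example applies the square-root transform to $\log\gamma$. It adapts the flat geometry of Bauer, Bruveris and Michor (2014) on the real line.

**Example 3 (isometry with a convex image):** Put $r_\gamma=\sqrt{\dot\gamma/\gamma}$. Since $r_{\gamma_1\gamma}=(r_{\gamma_1}\circ\gamma)\sqrt{\dot\gamma}$, the possibly infinite distance $\|r_{\gamma_1}-r_{\gamma_2}\|_2$ is right-invariant. Therefore

$$
\Gamma_*=\{\gamma\in\Gamma_1:\ \Phi_*(\gamma):=r_\gamma-t^{-1/2}\in\mathbb L^2\}
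$$

is a subgroup on which $\Phi_*$ satisfies (2). It contains $\Gamma_{PL}$ and every $\gamma\in\Gamma_1$ with a Hölder continuous derivative, because such warpings have $t\dot\gamma(t)/\gamma(t)=1+O(t^\alpha)$ for some $\alpha>0$. The map $\Phi_*$ is one-to-one, since $\gamma(t)=\exp(-\int_t^1r_\gamma^2)$.

The image is convex. Let $r=(1-\lambda)r_{\gamma_1}+\lambda r_{\gamma_2}$ with $\gamma_1,\gamma_2\in\Gamma_*$ and $0\le\lambda\le1$. Then

$$
\gamma(t):=\exp\Big(-\int_t^1r^2\Big)=\gamma_1(t)^{1-\lambda}\gamma_2(t)^{\lambda}\exp\Big(\lambda(1-\lambda)\int_t^1(r_{\gamma_1}-r_{\gamma_2})^2\Big).
$$

Both $\gamma(t)/t$ and $t\,r(t)^2$ are bounded away from $0$ and $\infty$, and hence so is $\dot\gamma=r^2\gamma$. Thus $\gamma\in\Gamma_*$ and $r_\gamma=r$.

The image is also unbounded. Take a piecewise linear $\eta\in B\setminus\{\gamma_{id}\}$ that is the identity on $[0,1/2]$. Let $\eta_n(t)=2^{-j}\eta(2^jt)$ on $[2^{-j-1},2^{-j}]$ for $0\le j<n$, and $\eta_n(t)=t$ elsewhere. Then $\eta_n\in B$ and $\|\Phi_*(\eta_n)\|_2^2=n\|\Phi_*(\eta)\|_2^2$.

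So Proposition 1 does not extend to $\Gamma_*$, and the condition $\delta(\Phi)<\infty$ is needed in Proposition 2. The image of $\Phi_*$ is still not a linear space, because $\Phi_*(\gamma)>-t^{-1/2}$.

### 3.4 Comparison with previous results

**With uniqueness of the Fisher-Rao metric:** Bauer, Bruveris and Michor (2016) prove that, on a closed manifold of dimension at least two, every smooth invariant Riemannian metric on the smooth positive probability densities is a multiple of the Fisher-Rao metric. They also show that this fails on the circle. Our results concern dimension one and arbitrary maps. They give boundedness and the spherical shape, but do not identify the metric.

**With the large-scale geometry of transformation groups:**

1. Cohen (2016) uses the log-derivative to show that the $C^1$ diffeomorphism group of the interval is quasi-isometric to $C[0,1]$. By Kalton (2007) and Eskenazis et al. (2019), that metric embeds coarsely in neither a reflexive space nor a CAT(0) space. This does not exclude smaller unbounded invariant metrics. For $p$-convex targets, Corollary 1 excludes all of them on $\Gamma_1$.
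2. Le Roux and Mann (2016) show that every length function on the full homeomorphism group of the interval is bounded. This is false for $\Gamma_1$, as $\|\log\dot\gamma\|_\infty$ shows, so Proposition 1 has to use the geometry of the target.

**With earlier techniques:** Lemma 1 is in the spirit of the cotype inequalities of Pisier (1975) and Eskenazis et al. (2019). Lemma 2 replaces Kalton's weak limits by circumcenters. Lemma 3 uses a classical infinite product, given as Construction 2.3 by Le Roux and Mann, who trace it to Fisher. Averaging a map with an invariant mean is also classical (Aharoni et al., 1985). Iterated wreath products of interval maps appear in Brin (2005), and the telescoping commutator in Appendix C follows Burago et al. (2008). The self-similar iteration that combines these tools is, to our knowledge, new.

## 4 Discussion

The loss of isometry noted by Ma and Wu is shared by every linear inner-product representation of their warping space. Within the CLR representation, their inner product already minimizes the worst-case loss. Isometry and linearity can be combined in the oscillation norm, and isometry and convexity can be combined in a Hilbert space after restricting the warpings near one endpoint.

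Three questions remain open. Firstly, we do not know the best dependence on $K$ in (4), and we have not optimized the constants. Secondly, Proposition 3 gives the exact distortion rate only for the CLR map, whereas for other linear representations we prove only that the distortion is unbounded. Thirdly, our results do not decide whether a group of smooth warpings has an isometric representation onto an entire inner-product space. Example 3 shows that boundedness can fail on subgroups containing all smooth warpings.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $F_0(z)=d(z,y)^p$ and

$$
F_k(z)=\sup_{u\in S_1\cdots S_k}d(z,u^{-1}y)^p,\qquad m_k=\inf_zF_k(z).
$$

For $v\in S_k$, including the identity, we have $F_{k-1}(vz)\le F_k(z)$. Hence $0=m_0\le\dots\le m_n\le F_n(y)<r^p$, and some $k$ satisfies $m_k<m_{k-1}+r^p/n$. Choose $y'$ with

$$
F_k(y')<\min\{r^p,\ m_{k-1}+r^p/n\}.
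$$

Then $d(y,y')<r$. For $v\in S_k$, apply (3) to the pair $y',vy'$ with $z=u^{-1}y$, and take the supremum over $u\in S_1\cdots S_{k-1}$. This gives

$$
m_{k-1}+2^{-p}d(vy',y')^p\le F_k(y')<m_{k-1}+r^p/n .\qquad\square
$$

**Proof of Lemma 2.** For a box $Q$, let

$$
R(Q)=\inf_z\max_{\mathbf n\in Q}d(z,F(\mathbf n))^p\in[0,M^p].
$$

Fix $\varepsilon>0$, and let $c(Q)$ attain this infimum to within $\varepsilon$. By Ramsey's theorem there are $b_1<\dots<b_{4k}$ such that $R$ varies by at most $\varepsilon$ over the boxes whose $2k$ endpoints are among these integers.

Suppose two such boxes satisfy $Q'\subset Q$. Then both $c(Q)$ and $c(Q')$ are within $(R(Q')+2\varepsilon)^{1/p}$ of every point of $F(Q')$. Applying (3) to these two centers gives

$$
R(Q')+2^{-p}d(c(Q),c(Q'))^p\le R(Q')+2\varepsilon .
$$

So the centers are at most $2(2\varepsilon)^{1/p}$ apart.

For $0\le j\le2k$, let $Q_j$ have endpoints $b_1,\dots,b_{2k-j},b_{4k-j+1},\dots,b_{4k}$. Consecutive boxes differ in one endpoint, so one of them contains the other. Any $\mathbf n\in Q_0$ and $\mathbf n'\in Q_{2k}$ therefore satisfy $n_k<n_1'$ and

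$$
d(F(\mathbf n),F(\mathbf n'))\le2(M^p+\varepsilon)^{1/p}+4k(2\varepsilon)^{1/p}.
$$

This is at most $3M$ for small $\varepsilon$. $\square$

## Appendix B: Proof of Lemma 3

We first set up notation that is also used in the later appendices. For an increasing bi-Lipschitz bijection $f$ of an interval or of $\mathbb R$, put

$$
\sigma(f)=\|\log_2\dot f\|_\infty,\qquad\Delta(f)=\sup_x|f(x)-x|.
$$

Both quantities are symmetric and subadditive. Moreover, $\sigma(fg^{-1})=\|\log_2\dot f-\log_2\dot g\|_\infty$ and $\Delta(fg^{-1})=\|f-g\|_\infty$. We say that $f$ is *supported in* a set if it is the identity outside that set.

**Change of coordinate.** Let $G$ be the group of increasing bi-Lipschitz bijections of $\mathbb R$ with $\Delta<\infty$. Define $\chi:\mathbb R\to(0,1)$ by $\chi(j)=2^j/(1+2^j)$ for $j\in\mathbb Z$, with linear interpolation. Adjacent slopes of $\chi$ have ratio between $1/2$ and $2$. Therefore

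$$
|\log_2\dot\chi(x)-\log_2\dot\chi(y)|\le|x-y|+1,\qquad\Big|\log_2\frac{\chi(x)}{1-\chi(x)}-x\Big|\le1 .
$$

For $\gamma\in\Gamma_1$, both $\gamma(t)/t$ and $(1-\gamma(t))/(1-t)$ lie in $[2^{-\sigma(\gamma)},2^{\sigma(\gamma)}]$. So for $\gamma=\chi f\chi^{-1}$,

$$
|\sigma(\gamma)-\sigma(f)|\le\Delta(f)+1,\qquad\Delta(f)\le2\sigma(\gamma)+2. \tag{7}
$$

Thus $f\mapsto\chi f\chi^{-1}$ is an isomorphism from $G$ onto $\Gamma_1$. We use it to transfer maps and length functions to $G$.

**Three factorizations.**

**(F1)** *On a compact interval, for every $m\ge1$, we can write $f=f_m\cdots f_1$ with $\sigma(f_j)\le2\sigma(f)/m$.*

Let $F_\lambda$ be the bijection of the interval with derivative $\dot f^\lambda/Z_\lambda$, where $Z_\lambda$ is the average of $\dot f^\lambda$. Since $|\log_2Z_\lambda-\log_2Z_\mu|\le|\lambda-\mu|\sigma(f)$, we can take $f_j=F_{j/m}F_{(j-1)/m}^{-1}$.

**(F2)** *For every $m\ge1$, each $f\in G$ is a product of $m$ maps with $\Delta\le\Delta(f)/m$ and $\sigma\le2\sigma(f)$.*

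Use the same construction with $F_\lambda=(1-\lambda)\,\mathrm{id}+\lambda f$.

**(F3)** *Let $W=[-\frac18,\frac18]+\mathbb Z$ and $L>0$. If $f\in G$ and $\Delta(f)\le L/16$, then $f=f_1f_2$, where $f_1$ is the identity on $LW$, $f_2$ is the identity on $LW+L/2$, and $\sigma(f_i)\le2\sigma(f)+1$.*

Let $f_1$ be the identity on $LW$, equal $f$ on $LW+L/2$, and be affine on the gaps. Its slopes on the gaps lie in $[3/4,5/4]$. Put $f_2=f_1^{-1}f$.

**Auxiliary maps.** Let $J_0=[0.4,0.6]$, $J_1=[0.3,0.7]$ and $J_2=[0.2,0.8]$. Let $G(J_i)$ be the subgroup of maps supported in $J_i+\mathbb Z$. Fix three piecewise linear maps that fix the integers and commute with $x\mapsto x+1$:

- $\kappa$, which maps $[1/8,7/8]$ onto $J_0$;
- $s\in G(J_1)$, with $s(x)=0.7-(0.7-x)/10$ on $[0.4,0.7]$;
- $\tau\in G(J_2)$, with $\tau(x)=0.8-(0.8-x)/10$ on $[0.3,0.8]$.

For $j\ge0$, the intervals $s^j(J_0)\subset J_1$ are pairwise disjoint and $s^j$ is affine on $J_0$. So conjugation by $s^j$ preserves $\sigma$ on $G(J_0)$. The same statements hold for $\tau^j(J_1)\subset J_2$ and $G(J_1)$. Since $s\in G(J_1)$, we also have

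$$
UsU^{-1}=\hat gs\hat g^{-1}\quad\text{whenever }\hat g\in G(J_1),\ U\in G,\ \text{and }U=\hat g\text{ on }J_1+\mathbb Z. \tag{8}
$$

**Proof of the lemma.** By (7), elements of $B$ correspond to maps with $\Delta\le4$ and $\sigma\le6$. Apply (F2) with $m=64$, and then (F3) with $L=1$. Each of the 128 factors is conjugate, by one of two fixed elements, to a map $g\in G(J_0)$ with $\sigma(g)\le C$. It suffices to bound $\ell$ on these maps.

Suppose instead that there are such maps $g_n$ with $\ell(g_n)\ge n^2$. Put

$$
\hat g_n=\prod_{j\ge0}s^jg_ns^{-j}\in G(J_1),\qquad U=\prod_{n\ge1}\tau^n\hat g_n\tau^{-n}.
$$

In each product the supports are disjoint and the factors have $\sigma\le C$, so the products belong to $G$. We have $g_n=\hat g_ns\hat g_n^{-1}s^{-1}$, and $U_n=\tau^{-n}U\tau^n$ equals $\hat g_n$ on $J_1+\mathbb Z$. By (8), $g_n=U_nsU_n^{-1}s^{-1}$. Hence

$$
\ell(g_n)\le4n\,\ell(\tau)+2\ell(U)+2\ell(s),
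$$

which is a contradiction for large $n$. $\square$

## Appendix C: Proof of Proposition 1

Transfer $\Phi$ to $G$, and put $\ell(f)=\sup_{g\in G}d(\Phi(fg),\Phi(g))$. Assumption 1 gives, for every $f,g\in G$,

$$
d(\Phi(fg),\Phi(g))\le\ell(f)\le\rho\big(d(\Phi(fg),\Phi(g))\big). \tag{9}
$$

So $\ell$ is a length function. By Lemma 3, we can fix $D>0$ with $\ell\le D$ on the maps corresponding to $B$. Applying (F1) on $[0,1]$ and using (7), we obtain

$$
\ell(f)\le3D\,\big(1+\sigma(f)+\Delta(f)\big). \tag{10}
$$

The rest of the proof uses only (9) and (10). Both remain true if $\Phi$ is composed with conjugation by a translation of $\mathbb R$. Every bound below therefore also holds for the translated sets of maps.

**Step 1: powers.** We claim that

$$
\ell(h^m)\le\rho(CpD)\qquad\text{for all }m\ge1\text{ and all }h\in G(J_2)\text{ with }\sigma(h)\le\sigma(\tau)+1. \tag{11}
$$

*An amenable group containing $h$.* Let $\lambda_1,\lambda_2$ be the increasing affine maps from $[0,1]$ onto $I_1=[0.82,0.84]$ and $I_2=[0.86,0.88]$, respectively. Extend them by $\lambda_i(x+j)=\lambda_i(x)+j$ for $x\in[0,1)$ and $j\in\mathbb Z$. For $f\in G$ fixing every integer, let $\theta_i(f)$ equal $\lambda_if\lambda_i^{-1}$ on the range of $\lambda_i$ and the identity elsewhere. Each $\theta_i$ is an injective homomorphism that preserves $\sigma$.

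Fix a piecewise linear $a\in G$ that fixes the integers, commutes with $x\mapsto x+1$, equals $\lambda_1$ on $J_2$, and maps $I_1$ affinely onto $I_2$. Then

$$
\theta_2(f)=a\,\theta_1(f)\,a^{-1},\qquad\theta_i(h)=a^iha^{-i}\quad(i=1,2). \tag{12}
$$

Since $a(I_1)$ lies strictly to the right of $I_1$, the intervals $a^j(I_1)$, $j\in\mathbb Z$, are pairwise disjoint.

Define $A_0=\langle h\rangle$ and $A_{k+1}=\langle a,\theta_1(A_k)\rangle$. By (12), $A_0\subset A_1$, and by induction $A_k\subset A_{k+1}$. The groups $a^j\theta_1(A_k)a^{-j}$ have disjoint supports. They therefore commute, and they generate a normal subgroup of $A_{k+1}$ with cyclic quotient. By induction, every $A_k$ is solvable.

An increasing union of solvable groups is amenable. So $A=\bigcup_kA_k$ has a left-invariant mean $\mathbb M$, that is, a positive, normalized, left-invariant linear functional on its bounded functions. By construction and (12), $\theta_i(A)\subset A$ for $i=1,2$.

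Let $S=\{f\in A:\sigma(f)\le\sigma(a)+\sigma(\tau)+1\}$. This set contains $a$ and $h$, and $\theta_i(S)\subset S$. By (10), $\ell\le CD$ on $S$.

Put $q=\lceil2p\rceil$. For a word $w\in\{1,2\}^q$, write $\theta_w=\theta_{w_1}\circ\dots\circ\theta_{w_q}$. The $2^q$ sets $\theta_w(S)$ have disjoint supports, so

$$
\prod_{w\in\{1,2\}^q}\theta_w(S)\subset S. \tag{13}
$$

Also $\theta_w(h)=c_whc_w^{-1}$, where $c_w$ is a product of at most $2q$ elements of $S$. This follows from (12), with $c_\emptyset=\mathrm{id}$ and $c_{iw}=\theta_i(c_w)a^i$.

*An inequality for isometric actions of $A$.* Fix $m$ and a $p$-convex space $Y$. Let $\beta$ be the least constant such that

$$
d(h^my,y)\le\beta\,\sup_{u\in S}d(uy,y) \tag{14}
$$

for every isometric action of $A$ on $Y$ and every $y$ for which the supremum is finite. Since $h\in S$, we have $\beta\le m<\infty$.

Take such an action and point, and let $r>\sup_{u\in S}d(uy,y)$. Apply Lemma 1 to the $2^q$ sets in (13). Since $2\cdot2^{-q/p}\le1/2$, there are $w$ and $y'$ with

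$$
d(y,y')\le r,\qquad\sup_{u\in S}d(\theta_w(u)y',y')\le r/2 .
$$

Composing the action with $\theta_w$ gives another isometric action of $A$. So (14) yields $d(\theta_w(h)^my',y')\le\beta r/2$. The point $z=c_w^{-1}y'$ then satisfies $d(h^mz,z)\le\beta r/2$ and $d(z,y)\le(2q+1)r$. Consequently

$$
d(h^my,y)\le(4q+2+\beta/2)\,r .
$$

It follows that $\beta\le4q+2+\beta/2$, and so $\beta\le8q+4\le22p$.

*Averaging.* Let $Y$ be the set of maps $\Psi:A\to X$ with $\sup_{f\in A}d(\Psi(f),\Phi(f))<\infty$. Give it the pseudometric

$$
d_Y(\Psi,\Psi')=\big(\mathbb M_f\,d(\Psi(f),\Psi'(f))^p\big)^{1/p}.
$$

Pointwise midpoints belong to $Y$, because (3) implies $d(x,\bar x)\le d(x,y)$. Averaging (3) then shows that $Y$ is $p$-convex.

The formula $(u\Psi)(f)=\Psi(u^{-1}f)$ defines an action of $A$ on $Y$, since $\ell$ is finite. The action is isometric, since $\mathbb M$ is invariant. We have $d_Y(u\Phi,\Phi)\le\ell(u)$, so (14) gives $d_Y(h^m\Phi,\Phi)\le CpD$. After enlarging $C$, some $f\in A$ satisfies $d(\Phi(h^{-m}f),\Phi(f))\le CpD$. Now (9) proves (11).

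**Step 2: all of $G(J_0)$.** Let $g\in G(J_0)$. Applying (F1) on each translate of $J_0$, write $g=g_m\cdots g_1$ with $g_j\in G(J_0)$ and $\sigma(g_j)\le1$. Put

$$
\hat g=\prod_{j=0}^{m-1}s^j(g_{m-j}\cdots g_1)s^{-j},\qquad e=\prod_{j=1}^ms^jg_{m-j+1}^{-1}s^{-j}.
$$

Both maps belong to $G(J_1)$, and $\sigma(e)\le1$. Comparing the two sides on each $s^j(J_0)+\mathbb Z$ gives $\hat gs\hat g^{-1}s^{-1}=ge$.

By (F1) again, write $\hat g=f_n\cdots f_1$ with $f_j\in G(J_1)$ and $\sigma(f_j)\le1$. Put

$$
h=\tau\prod_{j=1}^n\tau^{j-1}f_j\tau^{1-j}\in G(J_2).
$$

Then $\sigma(h)\le\sigma(\tau)+1$. By induction on $j\le n$, we have $h^j=\tau^jf_j\cdots f_1$ on $J_1+\mathbb Z$. So $U=\tau^{-n}h^n$ equals $\hat g$ there, and (8) gives

$$
g=UsU^{-1}s^{-1}e^{-1}.
$$

Apply (11) to $h$ and $\tau$, and (10) to $s$ and $e$. We obtain $\ell(g)\le4\rho(CpD)+CD$.

**Step 3: bounded displacement.** Let $\Delta(f)\le1$. By (F2) and (F3) with $L=1$, the map $f$ is a product of 32 maps, each equal to the identity on $W$ or on $W+1/2$. Conjugation by $\kappa$ takes a map of the first kind into $G(J_0)$, and the second kind is a translate of the first. Hence

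$$
\ell(f)\le M:=C\big(\rho(CpD)+D\big)\qquad\text{whenever }\Delta(f)\le1. \tag{15}
$$

**Step 4: arbitrary displacement.** Let $f\in G$. Choose an integer $L\ge\max\{8,16\Delta(f)\}$, and write $f=f_1f_2$ as in (F3). Then $f_1$ is supported in $[0,L-1]+L\mathbb Z$.

Put $k=L-1$, and fix a sequence $0<x_1<x_2<\dots<L$. For an increasing $k$-tuple $\mathbf n$, define $\phi_{\mathbf n}\in G$ on $[0,L]$ by linear interpolation of

$$
0\mapsto0,\qquad x_{n_i}\mapsto i\quad(1\le i\le k),\qquad L\mapsto L,
$$

and extend it to commute with $x\mapsto x+L$.

If $\mathbf n$ and $\mathbf n'$ lie in the same box, then $i-1<\phi_{\mathbf n'}(x_{n_i})<i+1$, and likewise with the roles exchanged. So the two maps differ by at most $1$ at every knot, and $\Delta(\phi_{\mathbf n'}\phi_{\mathbf n}^{-1})\le1$. By (9) and (15), Lemma 2 applies to $F(\mathbf n)=\Phi(\phi_{\mathbf n})$.

Take the tuples given by that lemma, and put $v=\phi_{\mathbf n'}\phi_{\mathbf n}^{-1}$. By (9), $\ell(v)\le\rho(3M)$. Since $n_k<n_1'$, we have $v(L-1)=\phi_{\mathbf n'}(x_{n_k})<1$. Thus $vf_1v^{-1}$ is supported in $[0,1]+L\mathbb Z$ and has $\Delta\le1$. By (15), $\ell(f_1)\le M+2\rho(3M)$. Translation by $L/2$ gives the same bound for $f_2$. Therefore

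$$
\operatorname{diam}\Phi(\Gamma_1)\le\sup_G\ell\le2M+4\rho(3M)<\infty .
$$

If $\rho(r)=Kr$, this bound is at most $CpK^2D$. By (9), every $D>K\delta(\Phi)$ is admissible, which proves (4). $\square$

## Appendix D: Proof of Corollary 1

We use the standard fact that a nonempty bounded set in a uniformly convex Banach space or a complete CAT(0) space has a unique circumcenter, the center of its smallest enclosing ball.

**Part 1.** By Pisier (1975), a uniformly convex Banach space has an equivalent norm such that, for some $q\ge2$ and $c>0$,

$$
\|x\|^q+c\|y\|^q\le\tfrac12\|x+y\|^q+\tfrac12\|x-y\|^q\qquad\text{for all }x,y .
$$

Take $p\ge\max\{q,q/c\}$. For $\|y\|\le\|x\|=1$,

$$
\tfrac12\|x+y\|^p+\tfrac12\|x-y\|^p\ge(1+c\|y\|^q)^{p/q}\ge\|x\|^p+\|y\|^p .
$$

By symmetry and homogeneity, the outer inequality holds for all $x,y$. So the new norm is $p$-convex. Assumption 1 survives the change of norm, and Proposition 1 applies. A nonzero linear space is unbounded, which gives the second assertion.

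**Part 2.** By (2), the map $\Phi(\eta)\mapsto\Phi(\eta\gamma)$ is a well-defined isometry of $\Phi(\Gamma_1)$ onto itself. By polarization, it extends to an affine isometry $T_\gamma$ of the closed affine hull. This hull contains the circumcenter $c$ of the bounded set $\Phi(\Gamma_1)$, and $T_\gamma c=c$ by uniqueness. Thus $\|\Phi(\gamma)-c\|=\|\Phi(\gamma_{id})-c\|$ for every $\gamma$.

A nonconstant Gaussian element can be written as $\xi v+Z$, where $v\ne0$ is fixed and $\xi$ is standard normal and independent of $Z$. A line meets a sphere in at most two points. Conditioning on $Z$ shows that the sphere has probability zero.

**Part 3.** Suppose $d$ is right-invariant and $p$-convex. By Proposition 1, $R=\sup_zd(z,x)$ is finite, and by invariance it does not depend on $x$. Taking the supremum over $z$ in (3) gives $R^p+2^{-p}d(x,y)^p\le R^p$. This is impossible for $x\ne y$.

A coarse embedding $\Phi$ of a metric $d_0$ satisfies

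$$
\rho_-(d_0(\gamma_1,\gamma_2))\le d(\Phi(\gamma_1),\Phi(\gamma_2))\le\rho_+(d_0(\gamma_1,\gamma_2)),
$$

where $\rho_\pm$ are nondecreasing and $\rho_-\to\infty$. If $d_0$ is right-invariant, Assumption 1 holds with $\rho(r)=\rho_+(\sup\{u:\rho_-(u)\le r\})$. So $\Phi$ is bounded, and hence so is $d_0$.

**Part 4.** For any point $x$, the map $\gamma\mapsto\gamma^{-1}x$ is $1$-isometric. The orbit of $x$ is therefore bounded, and its circumcenter is fixed. $\square$

## Appendix E: Proof of Proposition 2

Define $\ell$ as in Appendix C, with the supremum over $\Gamma_{PL}$. Every $D>K\delta(\Phi)$ bounds $\ell$ on $B\cap\Gamma_{PL}$, so Lemma 3 is not needed. Since (F1) preserves piecewise linearity, (9) and (10) hold.

Let $\Gamma_c\subset\Gamma_{PL}$ be the normal subgroup of warpings equal to the identity near $0$ and $1$. Under $\chi$, it corresponds to the group $G_c$ of compactly supported piecewise linear maps of $\mathbb R$. Steps 1–4 of Appendix C can be carried out in $G_c$, for the following reasons:

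- The factorizations (F1)–(F3), the homomorphisms $\theta_i$, and conjugation by translations preserve compact support and piecewise linearity. All products in those steps are finite.
- The maps $a,s,\tau,\kappa$ fix $\mathbb Z$. Replace them by the identity outside an interval $[-N,N]$, $N\in\mathbb N$, that contains the support of the map being estimated.
- The maps $\phi_{\mathbf n}$ fix $L\mathbb Z$. Replace them by the identity outside an interval $[-NL,NL]$ that contains the support of $f_1$.

These replacements increase neither $\sigma$ nor $\Delta$, and they preserve every identity used for maps supported in the chosen interval. Hence $\ell\le CpK^2D$ on $\Gamma_c$.

For $\gamma\in\Gamma_{PL}$, put $m=1+\lfloor|\log_2\dot\gamma(0)|+|\log_2\dot\gamma(1)|\rfloor$. Let $\eta$ have knots $1/8$ and $7/8$, and endpoint slopes $\dot\gamma(0)^{1/m}$ and $\dot\gamma(1)^{1/m}$. Then $\eta\in B$ and $\gamma\eta^{-m}\in\Gamma_c$. So $\ell(\gamma)\le CpK^2D+mD$, which proves the inequality.

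For the last assertion, let the bounded set $E=\Phi(\Gamma_c)$ have circumcenter $c$ and circumradius $R$. Define $T_\gamma$ as in Appendix D. For $\nu\in\Gamma_c$, the map $T_\nu$ preserves $E$ and so fixes $c$. Suppose the midpoint of two distinct points of $E$ equals $\Phi(\gamma)$. Then

$$
\|\Phi(\gamma\nu)-c\|=\|\Phi(\gamma)-c\|<R\qquad\text{for all }\nu\in\Gamma_c .
$$

But $\Phi(\gamma\Gamma_c)=\Phi(\Gamma_c\gamma)=T_\gamma E$ has circumradius $R$, which is a contradiction. $\square$

## Appendix F: Proof of Proposition 3

Identify $H(0,1)$ with $\mathbb L^\infty$ modulo constants. By (6), $K_*(L)$ is the supremum of the operator norms of $h\mapsto h\circ\gamma$ over warpings with $1/L\le\dot\gamma\le L$. For the $\mathbb L^2$ inner product, centering does not increase the norm and $\int(h\circ\gamma)^2\le L\int h^2$. This gives the upper bound $\sqrt L$.

Now take any inner product, and assume $K_*(L)<\infty$. By (F1), composition with each warping is a bounded operator. We first show that

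$$
M_*=\sup\{\|h\|_*:\ |h|\le\mathbf 1_{J_0}\}<\infty .
$$

If not, choose such functions $h_n$ with $\|h_n\|_*\ge n!$. Restrict $s$ and $\tau$ to $[0,1]$, and put

$$
u=\sum_{n\ge1}\sum_{j\ge0}h_n\circ s^{-j}\circ\tau^{-n}.
$$

The terms have disjoint supports, so $|u|\le1$. We have

$$
h_n=u\circ\tau^n-u\circ\tau^n\circ s^{-1}.
$$

Indeed, the right side telescopes on $J_1$, and both sides vanish outside $J_1$. So $\|h_n\|_*$ grows at most exponentially, which is a contradiction.

Divide $J_0$ into $n\ge2$ equal intervals $E_1,\dots,E_n$. With independent uniform signs $\epsilon_i$,

$$
\sum_{i=1}^n\|\mathbf 1_{E_i}\|_*^2=\mathbb E\Big\|\sum_{i=1}^n\epsilon_i\mathbf 1_{E_i}\Big\|_*^2\le M_*^2 .
$$

So one of these intervals, say $E$, has $\|\mathbf 1_E\|_*\le M_*/\sqrt n$.

The increasing affine map from $J_0$ onto $E$ has a fixed point $x\in J_0$. Put $m=\lceil\log_Ln\rceil$ and $\lambda=n^{-1/m}\in[1/L,1)$. Let $\gamma\in\Gamma_1$ equal $x+\lambda(t-x)$ on $J_0$ and be affine on the two remaining intervals. Its slopes there lie between $1$ and $1+(1-\lambda)/2\le1/\lambda$. Thus $1/L\le\dot\gamma\le L$, and $\gamma^m(J_0)=E$. Consequently

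$$
0<\|\mathbf 1_{J_0}\|_*=\|\mathbf 1_E\circ\gamma^m\|_*\le K_*(L)^{\lceil\log_Ln\rceil}\,\frac{M_*}{\sqrt n}.
$$

Letting $n\to\infty$ gives $K_*(L)\ge\sqrt L$. $\square$
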